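# Hiding the Time of a Data Change Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal protocols for local differential privacy (LDP), such as RAPPOR and LOLOHA, add fresh noise to a memoized response, partly to conceal when a user's value changes. We study how well any online, non-interactive protocol can conceal this. If a single change occurs at a uniformly random time among $\tau$, the LOLOHA server can name that time exactly with probability bounded below independently of $\tau$. We introduce WIDE (WIndows and DEcoys), a replacement for LOLOHA's second round of sanitization. For a known horizon $\tau$, it preserves the distribution of every report and makes this probability polynomially small. We also give an explicit attack that determines the best exponent at near-optimal accuracy. Consider protocols for Boolean data that are $\epsilon_\infty$-LDP on constant sequences and have unbiased per-user estimators whose variance tends, subpolynomially in $\tau$, to the minimum possible. Their optimal detection probability is $\tau^{-\kappa+o(1)}$ with $\kappa=e^{-\epsilon_\infty}$. If they must also keep binary LOLOHA's budget of $2\epsilon_\infty$ on the user's values, then $\kappa=1/(1+2\cosh\epsilon_\infty)$. At any fixed larger variance, we determine the Boolean exponent within a factor of four.

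## 1 Introduction

A server that monitors a population over time sees a whole sequence of reports from each user. Even if the user's values remain uncertain, the sequence can show when they changed. That date may itself be sensitive, as it can mark the start of a treatment or a change of residence.

Protocols based on **memoization** [1, 2, 3] randomize each value once and reuse the result. Their error does not grow with the number of collections, but a change in the memoized response exposes a change in the data. They can soften this by adding independent noise to every report. Arcolezi, Pinzón, Palamidessi, and Gambs [1] make change detection a design criterion of their protocol LOLOHA. They measure how often a server recovers the change points of $d$BitFlipPM [3], equip LOLOHA with a second round of sanitization against this attack, and leave further study of such attacks to future work.

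The **data change-based** protocols of [4, 5] protect the whole sequence, provided that it changes a bounded number of times. A change time is then hidden almost perfectly, but the error grows with the logarithm of the horizon. To our knowledge, it was not known how well a change time can be hidden at the accuracy of memoization.

**Main contributions.** We show that independent noise is far from the best second round, and we find how far it can be improved.

- We propose WIDE, which works for every hash range $g$ and any number of changes, given the horizon $\tau$. Substituted for LOLOHA's second round, it keeps the server, the variance, and the guarantees of memoization. The detection probability drops from a constant to $O(g\,\tau^{-\exp(-\epsilon_{\rm IRR})}\ln^2\tau)$, where $\epsilon_{\rm IRR}$ is the budget of that round (Corollary 4.3).
- We give an attack that succeeds with probability polynomially larger than a blind guess, however the client correlates its noise (Lemma 3.1).
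- We obtain the exact exponent when the accuracy tends, subpolynomially in $\tau$, to the best allowed by the budget for constant data. This holds for randomized-response reports with any fixed $g$ (Theorem 4.4). For Boolean data, it holds for arbitrary reports and unbiased per-user estimators, with any larger budget on the user's values (Theorem 4.5).

**Outline.** Section 2 defines the problem and analyzes LOLOHA. Section 3 proves the lower bounds, and Section 4 presents WIDE and the matching results. Section 5 compares the protocols, Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

This section fixes the model and shows that LOLOHA exposes a change time with constant probability.

**Notation.** We write $[a..b]=\{a,\dots,b\}$ and $[a,b)=[a..b-1]$. Times range over $[0..\tau]$, with $\tau\ge 8$. Report alphabets are finite. A positive quantity $\eta$ *vanishes slowly* if $\eta\to0$ and $\ln(1/\eta)=o(\ln\tau)$ as $\tau\to\infty$.

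### 2.1 Problem Statement

A user holds a sequence $\mathbf x=(x_0,\dots,x_\tau)$ and sends reports $\mathbf Y=(Y_0,\dots,Y_\tau)$. A *client* is the family of laws $P_{\mathbf x}$ of $\mathbf Y$. It may keep any private state and receives no feedback from the server. Public randomness is included in $Y_0$. The client is *online* if the law of $(Y_0,\dots,Y_t)$ depends only on $x_0,\dots,x_t$.

**Definition 2.1 (Detection probability).** Let $S$ be uniform on $[1..\tau]$, and let the user hold $a$ before time $S$ and $b\ne a$ from time $S$ on. We denote by $\mathrm{Det}$ the largest probability of guessing $S$ from $\mathbf Y$, over all pairs $a,b$ and all guessing rules.

A blind guess succeeds with probability $1/\tau$. Our protocol satisfies a stronger guarantee, which covers each change of an arbitrary sequence.

**Definition 2.2 (Change leakage).** A *sliding family* is a set of sequences $\{\mathbf x^s: s_-<s<s_+\}$ that agree outside $[s_-,s_+)$, where $\mathbf x^s$ equals $a$ on $[s_-,s)$ and $b$ on $[s,s_+)$. We denote by $\mathrm{Leak}$ the maximum over sliding families of
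$$\sum_{\mathbf y}\max_s P_{\mathbf x^s}(\mathbf y).$$

This sum is the multiplicative Bayes capacity [9, 10] of the channel from $s$ to $\mathbf Y$. For any prior on $s$, it bounds the factor by which the reports raise the probability of a correct guess, even if the server knows the rest of the sequence. In particular,
$$\mathrm{Det}\le \mathrm{Leak}/\tau. \tag{1}$$

### 2.2 Privacy and Accuracy

Generalized randomized response (GRR) on $\mathbb Z_g$ with *bias* $\beta$ keeps its input with probability $\beta$ and otherwise outputs a uniform symbol. It returns the input with probability $p=\beta+(1-\beta)/g$ and each other symbol with probability $q=(1-\beta)/g$. It is $\epsilon$-LDP for the budget $\epsilon$ given by
$$e^{-\epsilon}=\frac qp=\kappa_g(\beta):=\frac{1-\beta}{1+(g-1)\beta}.$$
Biases multiply when independent GRR steps are chained. For $g=2$, we have $\beta=\tanh(\epsilon/2)$.

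A client has *permanent budget* $\epsilon_\infty$ if $P_{\mathbf x}\le e^{\epsilon_\infty}P_{\mathbf x'}$ for all constant sequences $\mathbf x,\mathbf x'$.

For Boolean data, written as $x_t\in\{-1,1\}$, we use two further notions.

- The client has *value budget* $\epsilon_{\rm val}$ if $P_{\mathbf x}\le e^{\epsilon_{\rm val}}P_{-\mathbf x}$ for every $\mathbf x$. This is the Boolean case of the guarantee for equal behavior patterns in [3]. The choice $\epsilon_{\rm val}=\infty$ imposes no condition.
- The client has *accuracy* $\theta>0$ if there are real functions $\varphi_t=\varphi_t(Y_0,\dots,Y_t)$ such that, for every $\mathbf x$ and $t$,
$$\mathbb E\,\varphi_t=\theta x_t,\qquad \mathbb E\,\varphi_t^2\le1. \tag{2}$$

Condition (2) says exactly that $x_t$ has an unbiased estimator of variance at most $\theta^{-2}-1$, the variance of binary GRR with bias $\theta$. The server estimates frequencies by averaging these estimators over users.

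### 2.3 The LOLOHA Protocol

A LOLOHA user [1] publishes a hash function with range $\mathbb Z_g$ and keeps it throughout. A change between colliding values is invisible, so we work directly with the hashed values $x_t\in\mathbb Z_g$.

The permanent step (PRR) draws a map $\psi:\mathbb Z_g\to\mathbb Z_g$ by applying GRR with budget $\epsilon_\infty$ independently to each symbol. The instantaneous step (IRR) applies a fresh GRR with budget $\epsilon_{\rm IRR}$ to $\psi(x_t)$ at every time. Let $(p_1,q_1)$ and $(p_2,q_2)$ be the probabilities of the two steps. For $g=2$ (BiLOLOHA), the value budget is $2\epsilon_\infty$.

**Proposition 2.3 (Change detection in LOLOHA).** *For every $\tau$, LOLOHA has $\mathrm{Det}\ge p_1^2(p_2-q_2)^2$.*

*Proof.* Condition on $\psi(a)=a$ and $\psi(b)=b$, which has probability $p_1^2$. Let $\xi_t=\mathbf 1\{Y_t=b\}-\mathbf 1\{Y_t=a\}$, and guess a maximizer of $s\mapsto\sum_{t\ge s}\xi_t$. The true time $S$ is the unique maximizer if all sums $\xi_S+\dots+\xi_{S+j}$ are positive and all sums $\xi_{S-1}+\dots+\xi_{S-1-j}$ are negative. Given $S$, these two events are independent. By the gambler's ruin formula, each has probability at least $p_2(1-q_2/p_2)$. ∎

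## 3 Lower Bounds on Change Detection

The preceding attack relies on independent noise. In this section, we give an attack that relies only on expectations.

### 3.1 Locating a Step Under Arbitrary Dependence

**Lemma 3.1 (Step location).** *Let $S$ be uniform on $[1..\tau]$, and let $A_0,\dots,A_\tau\in[0,1]$ be random variables such that*
$$\mathbb E[A_t\mid S=s]\le u\ \text{ for } t<s,\qquad \mathbb E[A_t\mid S=s]\ge v\ \text{ for } t\ge s.$$
*Then $S$ can be guessed from $(A_t)$ with probability at least $\tau^{v-u-1}/(30\ln\tau)$.*

*Proof.* Let $d=v-u\le1$. If $d\le0$, a blind guess suffices, so assume $d>0$. Put $\delta=1/(2\ln\tau)<1/4$ and $z_t=\delta+(1-2\delta)A_t\in(0,1)$. For $s\in[0..\tau]$, define
$$\omega_s=z_s\prod_{t\ne s}\Big(1+\frac{z_t}{t-s}\Big)>0.$$
These are the coefficients of the partial fraction expansion
$$\prod_{t=0}^{\tau}\Big(1+\frac{z_t}{t-X}\Big)=1+\sum_{s=0}^{\tau}\frac{\omega_s}{s-X}.$$
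Comparing the coefficients of $1/X$ at infinity gives $\sum_s\omega_s=\sum_t z_t\le\tau+1$. The attacker can therefore output each $s$ with probability $\omega_s/(\tau+1)$, assigning any remaining probability arbitrarily. By Jensen's inequality, it succeeds with probability at least $\exp(\mathbb E\ln\omega_S)/(\tau+1)$.

Fix $S=s$ and take expectations conditionally on this event. First consider the factors $z_s$ and $1-z_{s-1}$ of $\omega_s$. Concavity of the logarithm gives
$$\ln z_s+\ln(1-z_{s-1})\ge(1-A_s+A_{s-1})\ln\delta+2\ln(1-\delta).$$
The right side has expectation at least $\ln(9\delta/16)$.

For the other factors, concavity gives $\ln(1+z/j)\ge z\ln(1+1/j)$ for $j\ge1$, and $\ln(1-z/j)\ge z\ln(1-1/j)$ for $j\ge2$. Let $u'=\delta+(1-2\delta)u$ and $v'=\delta+(1-2\delta)v$. After taking expectations, both sums telescope:
$$\mathbb E[\ln\omega_s\mid S=s]\ge\ln(9\delta/16)+v'\ln(\tau-s+1)-u'\ln s.$$

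Both $S$ and $\tau-S+1$ are uniform on $[1..\tau]$, and $\mathbb E\ln S\ge\ln\tau-1$. Hence
$$\mathbb E\ln\omega_S\ge\ln(9\delta/16)+(1-2\delta)d(\ln\tau-1)\ge\ln(9\delta/16)+d\ln\tau-2.$$
Since $\tau+1\le9\tau/8$, the success probability is at least $\tau^{d-1}/(4e^2\ln\tau)$, and $4e^2<30$. ∎

### 3.2 Clients With Randomized-Response Reports

If the accuracy is nearly the best that the permanent budget allows, the reports on constant data must be nearly constant. An online client must behave in the same way until the change occurs. Conditioning on its first report then enlarges the step to which we apply Lemma 3.1.

**Theorem 3.2 (GRR reports).** *Consider an online client on $\mathbb Z_g$ with permanent budget $\epsilon_\infty$. Suppose that, for every input, each $Y_t$ is distributed as GRR of $x_t$ with budget $\epsilon_1\in(0,\epsilon_\infty]$ and probabilities $p,q$. Then*
$$\mathrm{Det}\ge\frac{p\,\tau^{-e^{-\epsilon_1}-\zeta}}{30\ln\tau},\qquad\text{where }\ \zeta=(g-1)\frac{e^{\epsilon_\infty-\epsilon_1}-1}{e^{\epsilon_\infty}-1}.$$
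*If $\epsilon_1=\epsilon_\infty$, then $\mathrm{Det}\ge p-q$.*

*Proof.* Write $K=e^{\epsilon_\infty}$, and let $P_a$ be the law of the reports on the constant sequence $a$. Fix $c\ne a$ and let $F=\{Y_0=a,\ Y_t=c\}$.

The measures $KP_c-P_a$ and $KP_a-P_c$ are nonnegative. The first gives mass $Kq-p$ to $\{Y_0=a\}$, and the second gives the same mass to $\{Y_t=c\}$. Therefore
$$KP_c(F)-P_a(F)\le Kq-p,\qquad KP_a(F)-P_c(F)\le Kq-p.$$
Adding $K$ times the second inequality to the first gives $P_a(F)\le(Kq-p)/(K-1)$. Summing over $c$, we obtain $P_a(Y_t\ne a\mid Y_0=a)\le\zeta$.

Now let the value change from $a$ to $b$ at time $s$. The event $G=\{Y_0=a\}$ has probability $p$ for every $s$. Put $A_t=\mathbf 1\{Y_t\ne a\}$. For $t<s$, the client is online, so $\mathbb E[A_t\mid G]\le\zeta$. For $t\ge s$, we have $\Pr[Y_t=a]=q$, so $\mathbb E[A_t\mid G]\ge1-q/p$. Lemma 3.1, applied conditionally on $G$, proves the first claim.

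If $\epsilon_1=\epsilon_\infty$, then $\zeta=0$. On $G\cap\{Y_s\ne a\}$, which has probability at least $p-q$, the first report different from $a$ occurs exactly at time $s$. ∎

### 3.3 Arbitrary Clients for Boolean Data

For Boolean data, we need no assumption on the form of the reports. Write $\beta_\infty=\tanh(\epsilon_\infty/2)$ and $\beta_{\rm val}=\tanh(\epsilon_{\rm val}/2)$, with $\beta_{\rm val}=1$ if $\epsilon_{\rm val}=\infty$.

**Theorem 3.3 (Arbitrary reports).** *Let $0<\epsilon_\infty<\epsilon_{\rm val}\le\infty$. Consider an online client for Boolean data with these budgets and with accuracy $\theta=(1-\eta)\beta_\infty>0$. Let $\rho=\theta/\beta_{\rm val}$. Then $\eta\ge0$ and*
$$\mathrm{Det}\ge\frac{\tau^{-\min\{\kappa_2(\rho)+26\sqrt\eta,\ 1-\rho^2\}}}{240\ln\tau}.$$

*Proof.* *Step 1: the estimates barely move on constant data.* Let $P_+,P_-$ be the laws for the two constant sequences, and let $\mu$ be their average. The permanent budget implies $P_\pm=(1\pm\beta_\infty L)\mu$ for a function $L$ with $|L|\le1$.

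By (2), $\mathbb E_\mu[L\varphi_t]=1-\eta$ and $\mathbb E_\mu\varphi_t^2\le1$. Thus $\mathbb E_\mu(\varphi_t-L)^2\le2\eta$, and in particular $\eta\ge0$. Also $\mathbb E_\mu|\varphi_0|\ge1-\eta$, so $\mathbb E_\mu(\varphi_0-\operatorname{sgn}\varphi_0)^2\le2\eta$, where $\operatorname{sgn}0=1$. The triangle inequality through $L$ and $\varphi_0$ gives
$$\mathbb E_\mu|\varphi_t-\operatorname{sgn}\varphi_0|\le\nu:=3\sqrt{2\eta}. \tag{3}$$

*Step 2: removing the noise required by the value budget.* Let $\mathbf x^s$ equal $-1$ before time $s$ and $1$ from then on. Let $\sigma$ be a uniform sign known to the attacker, and let $P_s^\pm$ be the law of $(\sigma,\mathbf Y)$ when the input is $\pm\sigma\mathbf x^s$. Under $P_S^+$, no rule guesses $S$ with probability greater than $\mathrm{Det}$. Define
$$R_s^\pm=\frac{(1+\beta_{\rm val})P_s^\pm-(1-\beta_{\rm val})P_s^\mp}{2\beta_{\rm val}}.$$
These are probability measures because of the value budget, and
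$$P_s^+=\tfrac{1+\beta_{\rm val}}2R_s^++\tfrac{1-\beta_{\rm val}}2R_s^-\ge\tfrac12R_s^+.$$
At the cost of a factor of two, we may thus work under $R_s^+$, which we do from now on.

The measures $P_s^+$ and $P_s^-$ have the same $\mathbf Y$-marginal, so $R_s^+$ has this marginal too. Since the client is online, it agrees with $\mu$ on the reports before $s$. Put $f_t=\sigma\varphi_t$ and $\chi=\sigma\operatorname{sgn}\varphi_0$. By (2) and (3),
$$\mathbb Ef_t=\rho x_t^s,\qquad\mathbb Ef_t^2\le1,\qquad\mathbb E|f_t-\chi|\le\nu\ \text{ for }t<s. \tag{4}$$

*Step 3: the exponent $1-\rho^2$.* Let $\operatorname{clip}$ be the projection onto $[-1,1]$. For every real $z$, we have $|\operatorname{clip}(z)-z|\le z^2/4$. By (4), $\mathbb E\operatorname{clip}(2\rho f_t)$ is therefore at least $\rho^2$ for $t\ge s$ and at most $-\rho^2$ for $t<s$. Lemma 3.1 with $A_t=(1+\operatorname{clip}(2\rho f_t))/2$ gives $\mathrm{Det}\ge\tau^{\rho^2-1}/(60\ln\tau)$.

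If $\nu>1/2$, then $26\sqrt\eta>1$ and this proves the theorem. Assume from now on that $\nu\le1/2$.

*Step 4: the exponent $\kappa_2(\rho)+26\sqrt\eta$.* The event $G=\{\chi=-1\}$ depends only on $(\sigma,Y_0)$, so its probability $\pi$ does not depend on $s$. By (4) at $t=0$, we have $1-2\pi\le-\rho+\nu$. Hence $2\pi\ge1+\rho-\nu\ge1/2$. Let
$$A_t=\max\{0,\ 1-(1-f_t)^2/4\}.$$

This is a 1-Lipschitz function of $f_t$ that vanishes at $-1$. For $t<s$, it follows that $\mathbb E[A_t\mid G]\le\nu/\pi$. For $t\ge s$, we have $\mathbb E[1-A_t]\le\mathbb E(1-f_t)^2/4\le(1-\rho)/2$, so $\mathbb E[A_t\mid G]\ge1-(1-\rho)/(2\pi)$.

Conditionally on $G$, Lemma 3.1 thus applies with
$$1-(v-u)\le\frac{1-\rho+2\nu}{1+\rho-\nu}=\kappa_2(\rho)+\frac{\nu(3+\rho)}{(1+\rho)(1+\rho-\nu)}\le\kappa_2(\rho)+6\nu.$$
Finally, $6\nu\le26\sqrt\eta$. The factor $\pi\ge1/4$ and the factor $1/2$ from Step 2 turn the constant $30$ into $240$. ∎

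## 4 WIDE

In this section, we construct a client that attains the exponents above.

### 4.1 Overview of WIDE

WIDE maintains a hidden symbol $Z_t$ distributed as GRR of the current value. When the value changes from $a$ to $b$, this distribution is restored by replacing the symbol $a$ with $b$ with probability $\gamma=1-q/p$. A single replacement, made once and for all, would expose the change time.

Instead, WIDE divides the future into about $\log_2\tau$ dyadic scales and makes the replacement on a random *window* containing about a fraction $\gamma$ of them. Every future time is still affected with probability $\gamma$. The replacement appears as a pulse, possibly followed by a tail, and its shape depends on only about $\gamma\log_2\tau$ bits of the change time.

The position of the pulse would reveal more bits. To conceal it, WIDE adds *decoy* pulses of the same shapes. A small density of decoys suffices, so they cost little accuracy.

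### 4.2 Client-Side of WIDE

The parameters are a random map $\psi:\mathbb Z_g\to\mathbb Z_g$ independent of the data, a bias $\rho\in(0,1)$, and a decoy rate $\lambda\in(0,1-\rho)$. Set
$$r=\frac{\rho}{1-\lambda},\qquad\gamma=1-\kappa_g(r),\qquad\ell=\lfloor\log_2\tau\rfloor+1,\qquad w=\lceil\gamma\ell\rceil.$$

For $s\in[1..\tau]$, let $s^{(j)}=2^j\lceil s/2^j\rceil$. Thus $s^{(0)}=s$ and $s^{(\ell)}=2^\ell>\tau$. For $i\in[0..\ell-1]$, define the pulse $I_i(s)$, the tail $J_i(s)$, and an integer $m_i$ as follows.

| Case | $I_i(s)$ | $J_i(s)$ | $m_i$ |
|---|---|---|---|
| $i+w\le\ell$ | $[s^{(i)},s^{(i+w)})$ | $\emptyset$ | $2^w$ |
| $i+w>\ell$ | $[s,s^{(i+w-\ell)})$ | $[s^{(i)},2^\ell)$ | $2^{i+w-\ell}$ |

Let $\mathcal I_i$ be the set of nonempty intervals of the form $I_i(s)$. We use three facts.

**(F1)** *The sets $I_i(s)$ and $J_i(s)$ are disjoint, and each $t\in[s..\tau]$ belongs to their union for exactly $w$ values of $i$.* Indeed, the intervals $[s^{(j)},s^{(j+1)})$, for $j\in[0..\ell-1]$, partition $[s,2^\ell)$. The union consists of those with $j\in\{i,\dots,i+w-1\}$ modulo $\ell$.

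**(F2)** *Each integer $t$ belongs to at most $m_i$ members of $\mathcal I_i$.* Write the pulse as $[s^{(j)},s^{(j')})$, so that $m_i=2^{j'-j}$. It is determined by its left endpoint. If it contains $t$, this endpoint is a multiple of $2^j$ in $(t-2^{j'},t]$.

**(F3)** *As $s$ varies, $J_i(s)$ takes at most $2^w/m_i$ values.* In the second case, $s^{(i)}$ has at most $2^{\ell-i}$ possible values.

---

**Algorithm 1: Client-side of WIDE.** Symbols are added modulo $g$, and all random draws are independent and private.

*Setup.*

1. Draw $\psi$, and write $x'_t=\psi(x_t)$.
2. For each $i$ and each $I\in\mathcal I_i$, activate the pair $(i,I)$ with probability $\lambda/(\ell m_i)$. Let $\xi_{i,I}$ be uniform on $\mathbb Z_g$ if the pair is active, and $0$ otherwise.
3. For each $t$, let $\lambda_t$ be the probability that some active pair covers $t$. By (F2), $\lambda_t\le\lambda$. Let $\xi_t$ be uniform with probability $(\lambda-\lambda_t)/(1-\lambda_t)$, and $0$ otherwise.
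4. Set $D_t=\xi_t+\sum_{(i,I):\,t\in I}\xi_{i,I}$.

*Reporting.*

5. Draw $Z_0$ by applying GRR with bias $r$ to $x'_0$. Keep $Z_t=Z_0$ until $x'_t$ first changes.
6. When $x'$ changes from $a$ to $b$ at time $s$, draw $i$ uniformly from $[0..\ell-1]$ and toss a coin with heads probability $\gamma\ell/w$. Let $c=b-a$ if the coin shows heads and $Z_{s-1}=a$, and let $c=0$ otherwise. From time $s$ until the next change, set
$$Z_t=Z_{s-1}+c\,\mathbf 1\{t\in I_i(s)\cup J_i(s)\}.$$
7. At each time $t$, send $Y_t=Z_t+D_t$.

---

**Privacy analysis.** We first identify the distribution of the reports, and then bound the change leakage.

**Theorem 4.1 (Reports of WIDE).** *WIDE is online. For every input and every $t$, conditionally on $\psi$, the report $Y_t$ is distributed as GRR of $\psi(x_t)$ with bias $\rho$. The transcript is a randomized function of $(\psi(x_t))_t$. On constant inputs, it is a randomized function of $Z_0$.*

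*Proof.* Only the distribution of $Y_t$ needs an argument. Fix $\psi$, and let $p,q$ be the probabilities of GRR with bias $r$, so that $\gamma=1-q/p$. We show by induction over the changes that $Z_t$ is distributed as this GRR applied to $x'_t$.

This holds before the first change. Consider a change from $a$ to $b$ at time $s$, and a time $t\ge s$ before the next change. By (F1), the event that the coin shows heads and $t\in I_i(s)\cup J_i(s)$ has probability $\gamma$. It is independent of $Z_{s-1}$. Hence $\Pr[Z_t=a]=p(1-\gamma)=q$ and $\Pr[Z_t=b]=q+p\gamma=p$, while the other probabilities remain $q$.

By steps 2 and 3, $D_t$ is uniform with probability exactly $\lambda$ and is $0$ otherwise. It is independent of $Z_t$, so $Y_t$ has bias $r(1-\lambda)=\rho$. ∎

**Theorem 4.2 (Change leakage of WIDE).** *For sequences with any number of changes,*
$$\mathrm{Leak}\le\frac{36\,g\,\ell}{\lambda}\,\tau^{1-\kappa_g(r)},\qquad\text{and hence}\qquad\mathrm{Det}\le\frac{36\,g\,\ell}{\lambda}\,\tau^{-\kappa_g(r)}.$$
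*Moreover, $\kappa_g(r)\ge\kappa_g(\rho)-\lambda$.*

*Proof.* Fix a sliding family. The sum in Definition 2.2 is convex in the channel, so it suffices to bound it conditionally on randomness whose law does not depend on $s$.

First fix $\psi$. If it merges the two values around the sliding change, the sum equals $1$. Otherwise the sequences $\mathbf x'$ form a sliding family, whose two values we again call $a,b$. Enlarge this family so that $s_-$ is the preceding change time (or $0$) and $s_+$ is the next change time (or $\tau+1$). This can only increase the sum.

Next fix $Z_0$ and the draws of step 6, indexed by the rank of the change. Let $i$ be the index drawn for the sliding change. The hidden sequence is now a deterministic function $\mathbf Z^s$ of $s$, and only $\mathbf D$ remains random.

*Partitioning the change times.* Let $\mathbf Z^\circ$ be the hidden sequence obtained if the value stays $a$ from time $s_-$ on. It switches value at most twice after $s_-$. Indeed, if $s_-=0$, it is constant. Otherwise, it can switch only at the two ends of the preceding pulse (first case of the table), or at the end of that pulse and the start of its tail (second case).

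Consequently, the frozen sequence $F^s_t=Z^\circ_{\min\{t,s-1\}}$ takes at most three values as $s$ varies. It determines $Z^s_{s-1}$, and therefore $c$. For every $t<s_+$,
$$Z_t^s=F_t^s+c\,\mathbf 1\{t\in J_i(s)\}+c\,\mathbf 1\{t\in I_i(s)\}.$$
The entries from time $s_+$ on are determined by $Z^s_{s_+-1}$, which equals either $Z^s_{s-1}$ or $b$.

Partition the times $s$ according to the triple $(\mathbf F^s,J_i(s),Z^s_{s_+-1})$. By (F3), there are at most $6\cdot2^w/m_i$ classes. Within a class,
$$\mathbf Z^s=\mathbf Z^*+c\,\mathbf 1_{I_i(s)\cap[0,s_+)},$$
where $\mathbf Z^*$ and $c$ do not depend on $s$.

*Bounding one class.* Suppose first that $I_i(s)\cap[0,s_+)$ is a whole pulse $I\in\mathcal I_i$. Adding $c\,\mathbf 1_I$ to $\mathbf D$ amounts to replacing $\xi_{i,I}$ with $\xi_{i,I}+c$. Every value of $\xi_{i,I}$ has probability at least $\lambda/(g\ell m_i)$, so for every $\mathbf y$,
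$$\Pr[\mathbf Z^s+\mathbf D=\mathbf y]\le\frac{g\ell m_i}{\lambda}\Pr[\mathbf Z^*+\mathbf D=\mathbf y].$$
This also holds if the intersection is empty. The right side does not depend on $s$, so all these times together contribute at most $g\ell m_i/\lambda$ to the sum.

For the remaining times, the pulse is cut short and therefore contains $s_+$. By (F2), they give at most $m_i$ distinct sequences $\mathbf Z^s$. Each contributes at most $1$.

Summing over the classes gives
$$\mathrm{Leak}\le6\cdot2^w\Big(\frac{g\ell}{\lambda}+1\Big)\le9\cdot2^w\,\frac{g\ell}{\lambda}.$$
Since $2^w\le2(2\tau)^\gamma\le4\tau^\gamma$, the bound on $\mathrm{Leak}$ follows, and (1) gives the bound on $\mathrm{Det}$.

Finally, $1-\kappa_g(\beta)=g\beta/(1+(g-1)\beta)$ and $\rho=(1-\lambda)r$. Thus $1-\kappa_g(\rho)\ge(1-\lambda)(1-\kappa_g(r))\ge1-\kappa_g(r)-\lambda$. ∎

### 4.3 Server-Side of WIDE

LOLOHA's estimate at time $t$ uses only the hash functions and the reports of time $t$, which are independent across users. By Theorem 4.1, this server needs no modification.

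**Corollary 4.3 (Replacing the IRR step).** *Fix any parameters of LOLOHA. Run WIDE with LOLOHA's map $\psi$, with $\rho=p_2-q_2$, and with $\lambda=1/\ln\tau$, for $\tau$ large enough that $\lambda<1-\rho$. Each report and each frequency estimate has the same distribution as in LOLOHA. Every guarantee that follows from the PRR step by post-processing still holds. In addition,*
$$\mathrm{Det}=O\big(g\,\tau^{-\exp(-\epsilon_{\rm IRR})}\ln^2\tau\big).$$

*Proof.* Apply Theorems 4.1 and 4.2, using $\kappa_g(\rho)=e^{-\epsilon_{\rm IRR}}$ and $\tau^\lambda=e$. ∎

### 4.4 Selecting the Parameters Optimally

Two other choices of $\psi$ match the lower bounds of Section 3.

**Theorem 4.4 (Optimal exponent for GRR reports).** *Fix $g\ge2$ and $\epsilon_\infty>0$, and let $\epsilon_\infty-\epsilon_1$ vanish slowly. Among the clients of Theorem 3.2, the infimum of $\mathrm{Det}$ is $\tau^{-\exp(-\epsilon_\infty)+o(1)}$.*

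*Proof.* The lower bound is Theorem 3.2, since $\zeta\to0$. For the upper bound, let $\psi$ be the identity. Let $\rho$ and $r$ be the GRR biases for the budgets $\epsilon_1$ and $\epsilon_\infty$. Then $\lambda=1-\rho/r=\Theta(\epsilon_\infty-\epsilon_1)=\tau^{-o(1)}$. Theorem 4.1 gives the required reports and permanent budget. Theorem 4.2 gives the rate, since $\kappa_g(r)=e^{-\epsilon_\infty}$. ∎

Theorem 4.4 places no budget on the values of a user whose data change. For Boolean data, we can determine the exact cost of such a budget.

**Theorem 4.5 (Optimal exponent for Boolean data).** *Fix $0<\epsilon_\infty<\epsilon_{\rm val}\le\infty$. Let $\mathrm{Det}^*$ be the infimum of $\mathrm{Det}$ over all online clients with these budgets and with accuracy $(1-\eta)\beta_\infty$. Let*
$$\kappa=\frac{\beta_{\rm val}-\beta_\infty}{\beta_{\rm val}+\beta_\infty},\qquad\rho=\frac{(1-\eta)\beta_\infty}{\beta_{\rm val}}.$$

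1. *If $\eta$ vanishes slowly, then $\mathrm{Det}^*=\tau^{-\kappa+o(1)}$.*
2. *If $\eta=1/\ln^2\tau$, then $\Omega(\tau^{-\kappa}/\ln\tau)\le\mathrm{Det}^*\le O(\tau^{-\kappa}\ln^3\tau)$.*
3. *If $\eta\in(0,1)$ is fixed, then $\tau^{-(1-\rho^2)-o(1)}\le\mathrm{Det}^*\le\tau^{-\kappa_2(\rho)+o(1)}$. These exponents differ by the factor $(1+\rho)^2<4$.*

*The upper bounds are attained with one-bit GRR reports.*

*Proof.* Let $\psi$ be the identity with probability $(1+\beta_{\rm val})/2$, and the swap of the two symbols otherwise. The sequence $(\psi(x_t))_t$ is then a randomized response on $\{\mathbf x,-\mathbf x\}$, so WIDE has value budget $\epsilon_{\rm val}$.

Use the bias $\rho$ and any decoy rate $0<\lambda\le\eta$. This is admissible, because $r\le\beta_\infty/\beta_{\rm val}<1$. Each report has overall bias $\beta_{\rm val}\rho=(1-\eta)\beta_\infty$, which gives the required accuracy. The symbol $Z_0$ has overall bias $\beta_{\rm val}r\le\beta_\infty$, which gives the permanent budget.

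For the first two claims, take $\lambda=\eta$. Then $\kappa_2(r)=\kappa$ and $\kappa_2(\rho)\le\kappa+\eta$. Theorems 3.3 and 4.2 yield
$$\frac{\tau^{-\kappa-\eta-26\sqrt\eta}}{240\ln\tau}\le\mathrm{Det}^*\le\frac{72\,\ell}{\eta}\,\tau^{-\kappa},$$
which implies both claims. For the third, take $\lambda=\min\{\eta,1/\ln\tau\}$ in Theorem 4.2 and use the second exponent in Theorem 3.3. ∎

For $\epsilon_{\rm val}=\infty$, the exponent is $\kappa=e^{-\epsilon_\infty}$. For BiLOLOHA's budget $\epsilon_{\rm val}=2\epsilon_\infty$, it is
$$\kappa=\frac{\sinh(\epsilon_\infty/2)}{\sinh(3\epsilon_\infty/2)}=\frac1{1+2\cosh\epsilon_\infty}.$$

## 5 Theoretical Comparison

Table 1 compares the protocols on Boolean data, for fixed $\epsilon_\infty$ and $\tau\to\infty$. By Theorem 3.3, the least variance compatible with the permanent budget is $V^*=\beta_\infty^{-2}-1$. All rows except the third have value budget $2\epsilon_\infty$ and accept any number of changes.

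| Protocol | Per-user variance | Detection probability |
|---|---|---|
| Memoization alone | $V^*$ | $\Theta(1)$ |
| BiLOLOHA [1], fixed $\epsilon_{\rm IRR}$ | a constant above $V^*$ | $\Theta(1)$ |
| Tree-based [4, 5], bounded changes | grows with $\tau$ | $O(1/\tau)$ |
| WIDE | $(1+o(1))V^*$ | $\tau^{-1/(1+2\cosh\epsilon_\infty)+o(1)}$ |
| Any online client | $(1+o(1))V^*$ | at least $\tau^{-1/(1+2\cosh\epsilon_\infty)-o(1)}$ |

*Table 1: Accuracy and change detection for Boolean data.*

A fixed amount of independent noise costs a constant factor in variance and gains only a constant factor against detection. WIDE gains a polynomial factor at a vanishing cost in variance. For GRR reports, some cost is unavoidable, by the last claim of Theorem 3.2.

**Limitations.** The improvement is asymptotic. For the horizons $\tau\le260$ used in the experiments of [1], the bound of Theorem 4.2 on $\mathrm{Det}$ exceeds $1$, and we make no empirical claim. WIDE needs the horizon in advance. Its guarantee concerns the exact time of a change, and the server may still learn that a change occurred. The lower bounds do not cover server feedback, and Theorem 3.3 assumes unbiased per-user estimators.

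## 6 Related Work

RAPPOR [2] introduced the combination of permanent and instantaneous randomized response. Ding, Kulkarni, and Yekhanin [3] use output perturbation to blur the exact time of a change, and Arcolezi et al. [1] evaluate change detection empirically. Xue et al. [6] also identify it as a weakness of memoization. Naor and Vexler [8] study a different risk of repeated reporting, namely linking reports to the same user.

Joseph et al. [7] exploit infrequent changes in the underlying distribution. Erlingsson et al. [4] and Ohrimenko, Wirth, and Wu [5] protect sequences with few changes by having each user sample one level of the dyadic tree from continual counting [11, 12]. Cormode, Kulkarni, and Srivastava [13] sample levels of trees with larger fan-out for range queries. The windows of WIDE descend from this level sampling, and its decoys act as a noisy unary encoding [2] of the pulse. Our contribution is to realize these ideas online within exact GRR reports, and to attain the optimal exponent.

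Locally private change-point detection [14, 15] aims to locate a change in a stream of independent observations. In our problem, a single user correlates all the reports to prevent localization. Proposition 2.3 follows the classical random-walk analysis of change-point estimation [16].

The partial fraction expansion in Lemma 3.1 is also classical. It underlies Kerov's transition measures [17], and is related to the distribution formula of Stein and Weiss for Hilbert transforms of indicators [18]. The kernel $1/(t-s)$ is a standard tool in lower bounds for triangular truncation [19]. We are not aware of an earlier use of this expansion as an inference attack. Step 2 of Theorem 3.3 uses the reduction of a private pair of distributions to randomized response, as in Kairouz, Oh, and Viswanath [20].

## 7 Conclusion and Perspectives

LOLOHA's protection of a change time can be improved from a constant to a power of the horizon, with the same server and the same variance. At near-optimal accuracy, we determined the best power for online clients, both for GRR reports and for arbitrary reports on Boolean data with unbiased per-user estimators. The exact exponent at a fixed accuracy gap remains open, as does the optimal trade-off with a value budget for $g>2$. It would also be useful to reduce the logarithmic factors enough to obtain guarantees at short horizons.
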